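# A Square-Root Law for the Minimal Displacement of K-Mappings Generated by Lipschitzian Demicontractions without a Common Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-mappings generated by finitely many $L$-Lipschitzian $\kappa_i$-demicontractions of a Hilbert space, with weights $0<\rho_i<1-\kappa_i$, are studied when the generators have no common fixed point. In finite dimension the minimal displacement is zero. In infinite dimension, for any prescribed bounded closed convex fixed point sets with empty intersection, its worst-case value has exact order $\sqrt{L-1}$ as $L\downarrow1$. For quasi-nonexpansive generators, the leading coefficient is an explicit least-squares quantity times a universal constant in $(0,2/\sqrt5]$, whose value is not determined here. Finally, for bounded fixed point sets lying in a closed subspace of codimension at least two, the worst asymptotic step length of the iterates is computed exactly. It is the same for every $L>1$.

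## 1. Introduction

Throughout, $H$ is a real Hilbert space. The fixed point set of a mapping $S:H\to H$ is written $F(S)$, and its *minimal displacement* is

$$d(S)=\inf_{z\in H}\|z-Sz\|.$$

**Definition 1.** A mapping $S:H\to H$ is called

(i) *$L$-Lipschitzian* if $\|Sz-Sz'\|\le L\|z-z'\|$ for all $z,z'$, and *nonexpansive* if this holds with $L=1$;

(ii) *$\kappa$-demicontractive* (see [1]), where $0\le\kappa<1$, if $F(S)\ne\emptyset$ and

$$\|Sz-p\|^2\le\|z-p\|^2+\kappa\|z-Sz\|^2,\qquad z\in H,\ p\in F(S);$$

(iii) *quasi-nonexpansive* if it is $0$-demicontractive.

In 2009, Kangtunyakarn and Suantai [2] introduced the *K-mapping* generated by $S_1,\dots,S_N$ and weights $\rho_1,\dots,\rho_N$. It can be written as

$$K=U_N\cdots U_1,\qquad U_i=(1-\rho_i)I+\rho_iS_i. \tag{1}$$

In 2024, Suwannaut [3] combined K-mappings of Lipschitzian demicontractions with the subgradient extragradient method. The proof of [3, Lemma 8] shows that, for suitable weights, $K$ is quasi-nonexpansive and $F(K)=\bigcap_iF(S_i)$, provided that this intersection is nonempty. The convergence theorem in [3] also requires the Lipschitz constants to be at most one. For other results on products of demicontractions, see [4].

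Every demicontraction has a fixed point by definition. It is therefore natural to ask whether $K$ still has approximate fixed points when its generators have no fixed point in common.

For nonexpansive generators the answer is yes. In 2003, Bauschke [5] proved the zero displacement conjecture, which states that a finite product of metric projections has minimal displacement zero. This was extended to firmly nonexpansive mappings in [6]. Later, Bauschke and Moursi [7] proved that

$$d(U_N\cdots U_1)\le\sum_i d(U_i)$$

for averaged nonexpansive mappings. In particular, if the $S_i$ are nonexpansive, each has a fixed point, and $0<\rho_i<1$, then $d(K)=0$ and $\|K^{n+1}z-K^nz\|\to0$. Rates were given in [8, 9].

For Lipschitz constants $L>1$, Goebel [10] showed in 1973 that an $L$-Lipschitzian self-mapping of the closed unit ball has minimal displacement at most $1-1/L$. The retraction theorems of Nowak [11] and Benyamini and Sternfeld [12] imply that it can be positive in infinite dimension. For recent work on anchored iterations of Lipschitzian mappings, see [13].

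In this paper the question is answered for $L>1$. Given nonempty sets $F_1,\dots,F_N$ and parameters $0<\rho_i<1-\kappa_i$, put

$$a_i=\frac{\rho_i}{1-\kappa_i-\rho_i},\qquad A=\sum_i a_i,\qquad \sigma=\sum_i\rho_i, \tag{2}$$

$$\Phi(u)=\sum_i a_i\operatorname{dist}(u,F_i)^2,\qquad M=\inf_{u\in H}\Phi(u). \tag{3}$$

The value of $M$ when all $\kappa_i=0$ is denoted by $M_0$. With $F_i=F(S_i)$, the results are as follows.

* In finite dimension, $d(K)=0$ for all Lipschitzian demicontractions (Theorem 9).
* In infinite dimension, for arbitrary bounded closed convex $F_i$, the supremum of $d(K)$ over $L$-Lipschitzian quasi-nonexpansive generators is
$$\bigl(c_*+o(1)\bigr)\sqrt{\sigma M_0(L-1)/2}\qquad(L\downarrow1),$$
where $c_*\in(0,2/\sqrt5]$ is universal. If the generators are only required to be $L$-Lipschitzian and to fix the $F_i$ pointwise, the constant is exactly $2$. Demicontractions lie between these two cases (Theorem 10 and Corollary 11).
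* The iterates satisfy $\liminf_n\|K^{n+1}z-K^nz\|\le\sqrt{AM}$. If the $F_i$ are bounded and lie in a closed subspace of codimension at least two, this is best possible for every $L>1$ (Theorem 12).

Thus the worst minimal displacement is continuous at $L=1$, with a square root in place of Goebel's linear order. The worst asymptotic step length jumps at $L=1$, already in $\mathbb R^3$.

## 2. Preliminaries

The metric projection onto a nonempty closed convex set $C$ is denoted by $P_C$, and the closed unit ball by $B$. Standard facts on projections, proximal mappings and monotone mappings can be found in [14].

**Lemma 2** (Kirszbraun–Valentine, see [15]). *Every $L$-Lipschitzian mapping from a subset of $H$ into $H$ has an $L$-Lipschitzian extension to $H$.*

**Lemma 3** (see [11, 12]). *If $\dim H=\infty$, there is a Lipschitzian retraction of $B$ onto the unit sphere.*

For an arbitrary mapping $S_i$, write

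$$\Theta_i(z,p)=\|S_iz-p\|^2-\|z-p\|^2-\kappa_i\|z-S_iz\|^2.$$

Demicontractivity says that $\Theta_i(z,p)\le0$ for $p\in F(S_i)$. The usual identity for the norm of a convex combination gives

$$\|U_iz-p\|^2+\frac1{a_i}\|U_iz-z\|^2-\|z-p\|^2=\rho_i\Theta_i(z,p). \tag{4}$$

**Lemma 4.** *Let $S_1,\dots,S_N$ be arbitrary self-mappings of $H$, and let $z,u,p_1,\dots,p_N\in H$. Put $z_0=z$ and $z_i=U_iz_{i-1}$. Then*

$$\begin{aligned}\|Kz-u\|^2\le{}&\|z-u\|^2+\sum_i a_i\|p_i-u\|^2+\sum_i\rho_i\Theta_i(z_{i-1},p_i)\\&-\frac1A\Bigl\|Kz-z-\sum_i a_i(p_i-u)\Bigr\|^2.\end{aligned} \tag{5}$$

*In particular, if each $S_i$ is $\kappa_i$-demicontractive and $F_i=F(S_i)$, then*

$$\|Kz-u\|^2\le\|z-u\|^2+\Phi(u). \tag{6}$$

*Proof.* Let $v_i=z_i-z_{i-1}$. By (4),

$$\begin{aligned}\|z_i-u\|^2-\|z_{i-1}-u\|^2&=\rho_i\Theta_i(z_{i-1},p_i)-\frac{\|v_i\|^2}{a_i}+2\langle v_i,p_i-u\rangle\\&=\rho_i\Theta_i(z_{i-1},p_i)+a_i\|p_i-u\|^2-\frac{\|v_i-a_i(p_i-u)\|^2}{a_i}.\end{aligned}$$

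Summing and applying the Cauchy–Schwarz inequality to the last terms gives (5). For (6), discard the nonpositive terms and take the infimum over $p_i\in F_i$. □

The next lemma shows that quasi-nonexpansiveness can be preserved in Lemma 2 without increasing the Lipschitz constant. Its proof adapts the standard proof of that lemma.

**Lemma 5.** *Let $L\ge1$, let $F\subset H$ be nonempty and convex, and let $\emptyset\neq D\subset H$. Suppose that $S:D\to H$ is $L$-Lipschitzian and*

$$\|Sx-p\|\le\|x-p\|,\qquad x\in D,\ p\in F.$$

*Then $S$ has an extension to $H$ with both properties.*

*Proof.* By Zorn's lemma, it suffices to extend $S$ to one further point $z$. We need $y\in H$ at which all the functions

$$f_x(y)=\|y-Sx\|^2-L^2\|z-x\|^2,\qquad g_p(y)=\|y-p\|^2-\|z-p\|^2$$

are nonpositive, where $x\in D$ and $p\in F$. Each condition defines a closed ball. By weak compactness, it is enough to treat finitely many of them.

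The maximum of finitely many such functions has a minimizer. By the optimality condition, this point also minimizes some convex combination of the functions active there. Hence it suffices to show that every convex combination takes a nonpositive value. We show that any convex combination $f=\sum_j\lambda_jf_{x_j}$ and any convex combination $g$ of the $g_p$ are nonpositive at a common point.

Since $g_p$ is affine in $p$, we have $g=g_p$ for some $p\in F$. Put

$$\bar x=\sum_j\lambda_jx_j,\qquad\bar y=\sum_j\lambda_jSx_j,$$

$$\alpha=\frac12\sum_{j,k}\lambda_j\lambda_k\|x_j-x_k\|^2,\qquad\beta=\frac12\sum_{j,k}\lambda_j\lambda_k\|Sx_j-Sx_k\|^2.$$

Then $s=L^2\alpha-\beta\ge0$ and

$$f(y)=\|y-\bar y\|^2-L^2\|z-\bar x\|^2-s.$$

Averaging the inequalities $\|Sx_j-p\|^2\le\|x_j-p\|^2$ yields

$$\|\bar y-p\|^2\le\|\bar x-p\|^2+\alpha-\beta\le\|\bar x-p\|^2+s.$$

By the triangle inequality in $H\oplus\mathbb R$ and $L\ge1$,

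$$\|\bar y-p\|\le\|z-p\|+\sqrt{L^2\|z-\bar x\|^2+s}.$$

Therefore the balls $\{f\le0\}$ and $\{g\le0\}$ intersect. □

**Definition 6.** Let $\mathcal P(H)$ be the class of Lipschitzian mappings $T:H\to H$, with any Lipschitz constant, such that

$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\qquad\langle Tx,x\rangle\le1,\qquad x,y\in H.$$

Define

$$c(H)=\sup_{T\in\mathcal P(H)}\ \inf_{x\in H}\|Tx\|.$$

**Lemma 7.** *If $\dim H<\infty$, then $c(H)=0$. For all infinite-dimensional $H$, the number $c(H)$ has the same value $c_*$, and*

$$0<c_*\le\frac2{\sqrt5}.$$

*Proof.* Let $\dim H<\infty$, $T\in\mathcal P(H)$ and $\nu>0$. On a large sphere we have $\langle Tx-\nu x,x\rangle<0$. Brouwer's theorem gives $x$ with $Tx=\nu x$, and then $\|Tx\|^2=\nu\langle Tx,x\rangle\le\nu$. Thus $c(H)=0$.

Now let $\dim H=\infty$. If $Y$ is a closed subspace and $T\in\mathcal P(Y)$, then $TP_Y\in\mathcal P(H)$. Hence $c(H)\ge c(\ell^2)$. Conversely, every $T\in\mathcal P(H)$ has a separable infinite-dimensional closed invariant subspace. To obtain one, start with any separable infinite-dimensional subspace, repeatedly adjoin its image and take the span, and close the union. Restricting $T$ gives $c(H)\le c(\ell^2)$.

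Let $Q$ be a retraction as in Lemma 3, with Lipschitz constant $k$. We have $-\langle QP_Bx,x\rangle\le1$ for all $x$. Hence the nonexpansive mapping

$$Tx=-k^{-1/2}QP_B(k^{-1/2}x)$$

belongs to $\mathcal P(H)$, and $c_*\ge k^{-1/2}$.

For the upper bound we use two points, in the spirit of Goebel's Hilbert space estimate [10]. Let $T\in\mathcal P(H)$ and $t>1$. The mapping $tI-T$ is Lipschitzian and strongly monotone, hence onto. Choose $x,y$ with $tx-Tx=0$ and $ty-Ty=tx/2$. Monotonicity gives $\langle x,y-x\rangle\ge0$. Consequently,

$$t\ge\langle Ty,ty\rangle=\|Ty\|^2+\frac{t^2}2\Bigl\langle y-\frac x2,x\Bigr\rangle\ge\|Ty\|^2+\frac14\|Tx\|^2.$$

Letting $t\downarrow1$ gives $c_*^2\le4/5$. □

A *cycle* is a list of points $x_0,\dots,x_N$ with $x_N=x_0$. For a cycle, put

$$v_i=x_i-x_{i-1},\qquad m_i=\inf_{p\in F_i}\bigl(\|x_{i-1}-p\|^2-\|x_i-p\|^2\bigr)-\frac{\|v_i\|^2}{a_i}. \tag{7}$$

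**Lemma 8.** *Let $N\ge2$, and let $F_1,\dots,F_N$ be nonempty, bounded, closed and convex.*

*(i) The infimum $M$ is attained, and there is a cycle in the linear span of $\bigcup_iF_i$ with $\sum_i m_i=M$.*

*(ii) If $\dim H\ge N-1$ and $\mu<M/\sigma$, there is a cycle in a subspace of dimension $N-1$ with $m_i>\rho_i\mu$ for every $i$.*

*Proof.* For any cycle, telescoping gives

$$\sum_i m_i=\sum_i\Bigl(2\inf_{p\in F_i}\langle v_i,p\rangle-\frac{\|v_i\|^2}{a_i}\Bigr). \tag{8}$$

The function $\Phi$ is convex, differentiable and coercive, so it has a minimizer $u$. Put $p_i=P_{F_i}u$ and $v_i=a_i(p_i-u)$. The equation $\nabla\Phi(u)=0$ says that $\sum_i v_i=0$. Thus $u$ is a weighted mean of the $p_i$, and the $v_i$ define a cycle starting at $0$ in the required span.

By the projection inequality, $\inf_{p\in F_i}\langle v_i,p\rangle=\langle v_i,p_i\rangle$. Hence (8) equals

$$\sum_i\bigl(2\langle v_i,p_i-u\rangle-\|v_i\|^2/a_i\bigr)=M.$$

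This proves (i).

Since the $F_i$ are bounded, (8) is continuous in $(v_i)$. Perturb the $v_i$, keeping their sum zero, so that $v_1,\dots,v_{N-1}$ are linearly independent and $M':=\sum_i m_i>\sigma\mu$. Let $X$ be their span, and start the cycle at $0$.

Translating the cycle by $h\in X$ changes $m_i$ by $-2\langle v_i,h\rangle$. By linear independence, $h$ can be chosen so that $m_i=\rho_iM'/\sigma$ for $i<N$. The sum is unchanged, so this also holds for $i=N$. □

By (i), for bounded closed convex sets we have $M>0$ exactly when $\bigcap_iF_i=\emptyset$.

## 3. Minimal Displacement Theorems

**Theorem 9.** *For $i=1,\dots,N$, let $S_i:H\to H$ be $\kappa_i$-demicontractive and $L_i$-Lipschitzian, where $L_i\ge1$, and let $0<\rho_i<1-\kappa_i$. Put $F_i=F(S_i)$ and*

$$\Lambda=\prod_i\bigl(1+\rho_i(L_i-1)\bigr).$$

*Then*

$$d(K)\le c(H)\sqrt{\frac{(\Lambda-1)M}{2}}. \tag{9}$$

*In particular, $d(K)=0$ if $\dim H<\infty$.*

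*Proof.* By (1), $K$ is $\Lambda$-Lipschitzian. Take $\lambda>\Lambda-1$, $M'>M$ and $u$ with $\Phi(u)\le M'$. Set $r=\sqrt{M'/(2\lambda)}$ and

$$T\xi=\frac{(K-I)(u+r\xi)}{\lambda r}.$$

The Lipschitz bound for $K$ gives the first inequality in Definition 6. By (6), we have $2\langle Kz-z,z-u\rangle\le M'$, which gives the second. Hence $T\in\mathcal P(H)$ and $d(K)\le c(H)\lambda r$. Let $\lambda\downarrow\Lambda-1$ and $M'\downarrow M$. □

The main theorem shows that, for quasi-nonexpansive generators, (9) is asymptotically exact for every choice of weights and bounded fixed point sets.

**Theorem 10.** *Let $N\ge2$, let $F_1,\dots,F_N\subset H$ be nonempty, bounded, closed and convex, and let $\rho_i\in(0,1)$. For $L>1$, define:*

* *$\Delta_{\rm qn}(L)$, the supremum of $d(K)$ over all $L$-Lipschitzian quasi-nonexpansive $S_i:H\to H$ with $F(S_i)=F_i$;*
* *$\Delta_{\rm Lip}(L)$, the supremum of $d(K)$ over all $L$-Lipschitzian $S_i:H\to H$ with $F(S_i)\supset F_i$.*

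*Then the following statements hold.*

*(i) If $\dim H=\infty$, then*

$$\lim_{L\downarrow1}\frac{\Delta_{\rm qn}(L)}{\sqrt{L-1}}=c_*\sqrt{\frac{\sigma M_0}2}.$$

*(ii) If $\dim H\ge N$, then*

$$\lim_{L\downarrow1}\frac{\Delta_{\rm Lip}(L)}{\sqrt{L-1}}=2\sqrt{\frac{\sigma M_0}2}.$$

*Proof.* Throughout the proof, $\kappa_i=0$ and $\varepsilon=L-1$. Thus $a_i=\rho_i/(1-\rho_i)$ and $\Lambda=1+\sigma\varepsilon+O(\varepsilon^2)$. After a translation, we may assume that $\Phi(0)=M_0$. Fix $b$ with $F_i\subset bB$ for all $i$.

*Step 1. Upper bounds.* The upper bound in (i) follows from (9). For (ii), put $p_i=P_{F_i}0$. Then

$$\Theta_i(z,p_i)\le(L^2-1)\|z-p_i\|^2.$$

In the notation of Lemma 4, we have $\|z_i\|\le(1+\rho_i\varepsilon)(\|z_{i-1}\|+2b)$, and so

$$\|z_{i-1}-p_i\|\le\Lambda(\|z\|+2Nb).$$

For small $\varepsilon$ we have $1+2\sigma\varepsilon>\Lambda$. The contraction principle then gives $z$ with $Kz=(1+2\sigma\varepsilon)z$. By (5),

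$$4\sigma\varepsilon\|z\|^2\le M_0+\sigma\varepsilon(2+\varepsilon)\Lambda^2(\|z\|+2Nb)^2.$$

With $q=\sqrt{2\sigma\varepsilon}\,\|z\|$, this reads

$$2q^2\le M_0+(1+o(1))(q+o(1))^2,$$

where the $o(1)$ terms do not depend on the $S_i$. Hence $q^2\le M_0+o(1)$. Since $\|Kz-z\|=\sqrt{2\sigma\varepsilon}\,q$, the upper bound in (ii) follows.

Both classes contain the family $(P_{F_i})$, so the theorem is proved if $M_0=0$. Assume from now on that $M_0>0$.

*Step 2. The form of the generators.* Fix $0<\mu<M_0/\sigma$. Take the cycle from Lemma 8(ii), lying in a subspace $X$ of dimension $N-1$, and put $Y=X^\perp$. Define $s_i\in X$ by

$$x_i=(1-\rho_i)x_{i-1}+\rho_is_i.$$

By (4) and (7),

$$\inf_{p\in F_i}\bigl(\|x_{i-1}-p\|^2-\|s_i-p\|^2\bigr)=m_i/\rho_i>\mu.$$

Let

$$D_i=\{x\in X:\ \|x-p\|^2-\|s_i-p\|^2\ge\mu\ \text{ for all }p\in F_i\}.$$

Because $F_i$ is bounded, $X\setminus D_i$ is bounded. For the same reason, there is $\eta>0$ such that each $D_i$ contains the closed ball of $X$ with centre $x_{i-1}$ and radius $\eta$. None of these objects depends on $\varepsilon$.

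We shall construct $L$-Lipschitzian mappings $S_i:H\to H$ satisfying

$$S_i(x+y)=s_i+y+Wy,\qquad x\in D_i,\ y\in Y, \tag{10}$$

where $W:Y\to Y$ is an $\ell$-Lipschitzian mapping to be chosen.

*Step 3. A lower bound on the whole space.* We claim that, for all sufficiently small $\varepsilon$, every such family satisfies

$$d(K)\ge\min\Bigl\{\frac{\rho_1\eta}2,\ \sigma(2-e^{\sigma\ell})\inf_{y\in Y}\|Wy\|\Bigr\}. \tag{11}$$

By (10),

$$U_i(x+y)=x_i+(1-\rho_i)(x-x_{i-1})+y+\rho_iWy,\qquad x\in D_i. \tag{12}$$

Let $x\in X$, $y\in Y$ and $h=\|x-x_0\|$. There are two cases.

*Case 1: $h\le\eta$.* Formula (12) applies at all $N$ stages. The successive $Y$-components are $y_0=y$ and $y_i=y_{i-1}+\rho_iWy_{i-1}$. The numbers

$$t_i=\|Wy\|+\|Wy_i-Wy\|$$

satisfy $t_i\le(1+\rho_i\ell)t_{i-1}$. Therefore $\|Wy_i-Wy\|\le(e^{\sigma\ell}-1)\|Wy\|$, and

$$\|K(x+y)-(x+y)\|\ge\Bigl\|\sum_i\rho_iWy_{i-1}\Bigr\|\ge\sigma(2-e^{\sigma\ell})\|Wy\|.$$

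*Case 2: $h>\eta$.* By (12), $P_XK(x_0+y)=x_0$. Comparing $X$-components gives

$$\|K(x+y)-(x+y)\|\ge h-\Lambda\|U_1(x+y)-U_1(x_0+y)\|. \tag{13}$$

If $x\in D_1$, the right side equals $h(1-\Lambda(1-\rho_1))$. This is at least $\rho_1\eta/2$ for small $\varepsilon$.

If $x\notin D_1$, split the segment $[x_0,x]$ at distance $\eta$ from $x_0$. The right side of (13) is at least

$$h-\Lambda\bigl((1-\rho_1)\eta+L(h-\eta)\bigr).$$

As $\varepsilon\to0$, this tends to $\rho_1\eta$ uniformly on the bounded set $X\setminus D_1$. Thus (11) holds.

*Step 4. The lower bound in (i).* Here $\dim Y=\infty$. Fix $0<\delta<c_*$ and $T\in\mathcal P(Y)$ with $\|T\xi\|\ge\delta$ for all $\xi$. Fix $0<\nu<\delta^2/2$, and let $T_1=T-\nu I$, with Lipschitz constant $k$. Then

$$\|T_1\xi\|^2\ge\delta^2-2\nu,\qquad\langle T_1\xi,\xi\rangle\le1-\nu\|\xi\|^2,$$

$$\langle T_1\xi-T_1\xi',\xi-\xi'\rangle\le(1-\nu)\|\xi-\xi'\|^2.$$

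Define

$$r=\sqrt{\frac{\mu}{2(1+\nu)\varepsilon}},\qquad Wy=\varepsilon r\,T_1(y/r).$$

We may take $\ell=k\varepsilon$. The squared Lipschitz constant of $I+W$ is at most

$$1+2(1-\nu)\varepsilon+k^2\varepsilon^2,$$

which is at most $L^2$ for small $\varepsilon$. So (10) defines an $L$-Lipschitzian mapping on $D_i+Y$.

The mapping $T_1$ has at most linear growth, and $r\to\infty$. Hence, for small $\varepsilon$,

$$\frac\varepsilon2\|T_1\xi\|^2+\frac br\|T_1\xi\|\le\nu(1+\|\xi\|^2)\qquad\text{for all }\xi\in Y.$$

For $x\in D_i$, $y=r\xi\in Y$ and $p\in F_i$, it follows that

$$\begin{aligned}&\|S_i(x+y)-p\|^2-\|x+y-p\|^2\\&\quad=\|s_i-p\|^2-\|x-p\|^2+2\langle Wy,y\rangle+\|Wy\|^2-2\langle Wy,p\rangle\\&\quad\le-\mu+2\varepsilon r^2\Bigl(\langle T_1\xi,\xi\rangle+\frac\varepsilon2\|T_1\xi\|^2+\frac br\|T_1\xi\|\Bigr)\\&\quad\le-\mu+2\varepsilon r^2(1+\nu)=0.\end{aligned}$$

By Lemma 5, $S_i$ extends to an $L$-Lipschitzian mapping on $H$ with $\|S_iz-p\|\le\|z-p\|$ for all $z\in H$ and $p\in F_i$. By (11),

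$$d(K)\ge(1-o(1))\,\sigma\sqrt{\frac{\varepsilon\mu(\delta^2-2\nu)}{2(1+\nu)}}. \tag{14}$$

It remains to remove possible fixed points outside $F_i$. Let $\Pi_i$ be the proximal mapping of $\varepsilon\operatorname{dist}(\cdot,F_i)$. It is nonexpansive, and it moves $z$ towards $P_{F_i}z$ by the distance $\min\{\varepsilon,\operatorname{dist}(z,F_i)\}$.

The mapping $\widetilde S_i=\Pi_iS_i$ is $L$-Lipschitzian and does not increase the distance to any point of $F_i$. Moreover,

$$\operatorname{dist}(\widetilde S_iz,F_i)\le\max\{\operatorname{dist}(z,F_i)-\varepsilon,0\},$$

and therefore

$$\|z-\widetilde S_iz\|\ge\min\{\varepsilon,\operatorname{dist}(z,F_i)\}. \tag{15}$$

Thus $\widetilde S_i$ is quasi-nonexpansive with $F(\widetilde S_i)=F_i$.

Replacing the $S_i$ by the $\widetilde S_i$ changes $K$ by at most $N\Lambda\varepsilon=o(\sqrt\varepsilon)$, uniformly on $H$. So (14) remains valid. Divide by $\sqrt\varepsilon$ and let $\varepsilon\downarrow0$. Then let $\nu\downarrow0$, $\delta\uparrow c_*$ and $\mu\uparrow M_0/\sigma$. This proves (i).

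*Step 5. The lower bound in (ii).* Since $Y\ne\{0\}$, we can take $W$ to be a constant $w\in Y$ with $\|w\|^2=\mu(1-L^{-2})$. By Young's inequality,

$$\|y+w\|^2\le L^2\|y\|^2+\mu,\qquad y\in Y.$$

For $x\in D_i$, $y\in Y$ and $p\in F_i$, formula (10) gives

$$\begin{aligned}\|S_i(x+y)-p\|^2&=\|s_i-P_Xp\|^2+\|y-P_Yp+w\|^2\\&\le\|x-P_Xp\|^2+L^2\|y-P_Yp\|^2\le L^2\|x+y-p\|^2.\end{aligned}$$

Hence (10), together with the identity on $F_i$, defines an $L$-Lipschitzian mapping. Extend it by Lemma 2. By (11) with $\ell=0$, for small $\varepsilon$ we have

$$d(K)\ge\sigma\|w\|=(1+o(1))\,\sigma\sqrt{2\mu\varepsilon}.$$

Letting $\varepsilon\downarrow0$ and then $\mu\uparrow M_0/\sigma$ proves (ii). □

**Corollary 11.** *Let $\dim H=\infty$, let $F_i$ and $\rho_i$ be as in Theorem 10, and suppose that $\bigcap_iF_i=\emptyset$. Fix $\kappa_i\in[0,1)$. Let $\Delta_\kappa(L)$ be the supremum of $d(K)$ over all $L$-Lipschitzian $\kappa_i$-demicontractions with $F(S_i)=F_i$. Then, as $L\downarrow1$,*

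$$c_*-o(1)\le\frac{\Delta_\kappa(L)}{\sqrt{\sigma M_0(L-1)/2}}\le2+o(1).$$

*Proof.* We have $M_0>0$ and $\Delta_{\rm qn}\le\Delta_\kappa\le\Delta_{\rm Lip}$. □

The next theorem shows that the iterates of $K$ need not come close to achieving $d(K)$.

**Theorem 12.** *Let $N\ge2$ and $0<\rho_i<1-\kappa_i$.*

*(i) If $S_i$ is $\kappa_i$-demicontractive and $F_i=F(S_i)$, then, for every $z\in H$,*

$$\limsup_{n\to\infty}\frac1n\sum_{j=0}^{n-1}\|K^{j+1}z-K^jz\|^2\le AM.$$

*(ii) Let $F_1,\dots,F_N$ be nonempty bounded closed convex subsets of a closed subspace $E$ with $\dim E^\perp\ge2$. Then, for every $L>1$,*

$$\sup\ \liminf_{n\to\infty}\|K^{n+1}z-K^nz\|=\sqrt{AM},$$

*where the supremum is over all $z\in H$ and all $L$-Lipschitzian $\kappa_i$-demicontractions with $F(S_i)=F_i$.*

*Proof.* For (i), take $p_i\in F_i$ and $u=A^{-1}\sum_i a_ip_i$. By (5),

$$\frac1A\|Kz-z\|^2\le\|z-u\|^2-\|Kz-u\|^2+\sum_i a_i\|p_i-u\|^2.$$

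Sum along the orbit, divide by $n$, and let $n\to\infty$. The infimum of the last sum over $(p_i)$ is $M$. This proves (i) and the upper bound in (ii).

For the lower bound, assume that $M>0$ and fix $0<\beta<\sqrt{M/A}$. Take the cycle $x_0,\dots,x_N\in E$ from Lemma 8(i), and identify a plane in $E^\perp$ with $\mathbb C$. For large $R$, define $y_0,\dots,y_N\in\mathbb C$ by

$$|y_i|^2=R^2+\sum_{j\le i}\Bigl(m_j-\frac{a_jM}A\Bigr),\qquad\arg y_i=\frac\beta R\sum_{j\le i}a_j.$$

Then $|y_0|=|y_N|=R$ and $|y_i|=R+O(1/R)$. As $R\to\infty$,

$$|y_i-y_{i-1}|\to\beta a_i,\qquad|y_N-y_0|\to\beta A.$$

It suffices to construct, for large $R$, generators in the required class such that

$$U_i(x_{i-1}+\omega y_{i-1})=x_i+\omega y_i,\qquad|\omega|=1. \tag{16}$$

Indeed, $K$ then rotates the circle $\{x_0+\omega y_0\}$ with constant step length $|y_N-y_0|$. We can let $R\to\infty$ and then $\beta\uparrow\sqrt{M/A}$.

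Fix $i$, and let $\Gamma=\{x_{i-1}+\omega y_{i-1}:|\omega|=1\}$. We seek $S_i$ in the form $I+V/(1-\kappa_i)$. Then

$$(1-\kappa_i)\Theta_i(z,p)=\|z+Vz-p\|^2-\|z-p\|^2.$$

Call a vector $v$ *admissible at $z$* if $\|z+v-p\|\le\|z-p\|$ for all $p\in F_i$. The admissible vectors at $z$ form a convex set. We need an $O(1/R)$-Lipschitzian mapping $V$ that is admissible everywhere, has zero set $F_i$, and realizes (16).

On $\Gamma$, condition (16) prescribes the values

$$V_0(x_{i-1}+\omega y_{i-1})=\frac{1-\kappa_i}{\rho_i}\bigl(v_i+\omega(y_i-y_{i-1})\bigr).$$

These are nonzero, bounded independently of $R$, and $O(1/R)$-Lipschitzian on $\Gamma$. They are admissible for large $R$. Indeed, by (7), the left side of (4) is at most

$$-m_i+|y_i|^2-|y_{i-1}|^2+\frac{|y_i-y_{i-1}|^2}{a_i}\longrightarrow a_i\Bigl(\beta^2-\frac MA\Bigr)<0.$$

Set $V_0=0$ on $(R/2)B$, whose distance from $\Gamma$ is at least $R/3$ for large $R$. Apply Lemma 2, and then project the values onto a fixed ball containing the prescribed ones. This extends $V_0$ to $H$ with $\sup\|V_0\|=O(1)$ and Lipschitz constant $O(1/R)$.

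Next we restore admissibility. Put

$$\chi(z)=\sup_{p\in F_i}\bigl(\|z+V_0z-p\|^2-\|z-p\|^2\bigr),$$

$$\psi(z)=\frac{\max\{\chi(z),0\}}{\|z\|^2},\qquad V_1z=V_0z-\psi(z)z,$$

with $\psi(0)=0$. The function $\psi$ vanishes on $\Gamma\cup(R/2)B$. On $\{\|z\|\ge R/2\}$, both $z/\|z\|$ and

$$\frac{\chi(z)}{\|z\|}=2\Bigl\langle V_0z,\frac z{\|z\|}\Bigr\rangle+\frac{\|V_0z\|^2-2\inf_{p\in F_i}\langle V_0z,p\rangle}{\|z\|}$$

are uniformly bounded and $O(1/R)$-Lipschitzian. Hence $V_1$ has these two properties on $H$, and $\sup\psi=O(1/R)$.

If $\psi(z)=0$, then $V_1z$ is admissible. If $\psi(z)>0$, then, for large $R$ and all $p\in F_i$,

$$\begin{aligned}\|z+V_1z-p\|^2-\|z-p\|^2&\le\chi(z)-2\psi(z)\langle z+V_0z-p,z\rangle+\psi(z)^2\|z\|^2\\&=\psi(z)\|z\|^2\bigl(-1+O(1/R)\bigr)<0,\end{aligned}$$

with the $O(1/R)$ term uniform in $z$ and $p$. Thus $V_1$ is admissible everywhere.

Finally, put

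$$Jz=P_B(P_{F_i}z-z),\qquad\theta(z)=\frac{\min\{1,\operatorname{dist}(z,\Gamma)\}}R,\qquad V=(1-\theta)V_1+\theta J.$$

The mapping $J$ is bounded, nonexpansive and admissible. Therefore $V$ is admissible and $O(1/R)$-Lipschitzian, and $V=V_0\ne0$ on $\Gamma$. Admissibility forces $V=0$ on $F_i$.

For $z\notin F_i\cup\Gamma$, we have $\theta(z)>0$ and

$$\langle V_1z,P_{F_i}z-z\rangle\ge0,\qquad\langle Jz,P_{F_i}z-z\rangle>0.$$

Hence $Vz\ne0$. The zero set of $V$ is therefore $F_i$, and $S_i$ is $L$-Lipschitzian for large $R$. □

*Remark 13.* A constant anchor weight achieves the square-root order. In the setting of Theorem 9, let $\Lambda>1$, $t=\Lambda^{-2}$ and $u\in H$. The iteration

$$z_{n+1}=(1-t)u+tKz_n$$

is a contraction with factor $1/\Lambda$. Its limit satisfies $z-u=t(Kz-u)$, so (6) gives

$$\|z-Kz\|^2\le\frac{1-t}{1+t}\Phi(u)\le(\Lambda-1)\Phi(u).$$

*Remark 14.* By (15), the mappings $I-\widetilde S_i$ constructed for Theorem 10(i) are demiclosed at zero. Assuming demiclosedness therefore does not change the limit.

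*Remark 15.* Boundedness cannot be omitted from Theorem 10(i). Suppose that each $F_i$ is a closed half-space. Demicontractivity gives $\langle S_iz-z,p-z\rangle\ge0$ for all $p\in F_i$, so $S_iz-z$ is parallel to the normal of $F_i$. The span of the normals is finite-dimensional, is invariant under every $S_i$, and meets every $F_i$. Theorem 9 then gives $d(K)=0$, even if $M>0$.

## 4. Examples

**Example 1.** Let $N=2$, $\rho_1=\rho_2=1/2$ and $\kappa_1=\kappa_2=0$. Let $F_1,F_2$ be bounded closed convex sets at distance $D>0$. Then $a_1=a_2=1$, $A=2$, $\sigma=1$ and $M_0=D^2/2$. In infinite dimension, Theorem 10 gives

$$\Delta_{\rm qn}(L)\sim\frac{c_*}2D\sqrt{L-1},\qquad\Delta_{\rm Lip}(L)\sim D\sqrt{L-1}.$$

If instead $H=\mathbb R^3$ and $F_1,F_2$ are single points, then $d(K)=0$ for all Lipschitzian quasi-nonexpansive generators. Nevertheless, after translating one point to the origin, Theorem 12 provides, for every $L>1$, orbits whose constant step length is arbitrarily close to $D$.

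**Example 2.** Let $H=\mathbb R^2$, $\rho_1=\rho_2=1/2$ and $w>0$. Define

$$S_1(x,y)=\Bigl(-1-\frac{x+1}3,\ y+\frac{2w}3(x+1)\Bigr),$$

$$S_2(x,y)=\Bigl(1-\frac{x-1}3,\ y-\frac{2w}3(x-1)\Bigr).$$

These affine mappings asymptotically attain the limit in Theorem 10(ii) for $F_1=\{(-1,0)\}$ and $F_2=\{(1,0)\}$.

*Solution.* Here $\sigma=1$ and $M_0=2$, so the limit is $2$. Both linear parts have norm

$$L=\frac{\sqrt{4+w^2}+\sqrt{1+w^2}}3=1+\frac{w^2}4+O(w^4).$$

Direct computation gives

$$(K-I)\Bigl(\frac12+h,\ y\Bigr)=\Bigl(-\frac{8h}9,\ w+\frac{2wh}9\Bigr).$$

Minimizing over $h$, we obtain $d(K)=4w/\sqrt{16+w^2}$. Hence $d(K)/\sqrt{L-1}\to2$ as $w\downarrow0$, as illustrated in Table 1. The example also shows that demicontractivity cannot be dropped from the finite-dimensional part of Theorem 9.

**Table 1.** Values of the formulas in Example 2.

| $w$ | $L$ | $d(K)$ | $d(K)/\sqrt{L-1}$ |
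|---|---|---|---|
| 1 | 1.21676 | 0.97014 | 2.084 |
| 0.5 | 1.05986 | 0.49614 | 2.028 |
| 0.1 | 1.00250 | 0.09997 | 2.001 |

## 5. Conclusion

For weights $0<\rho_i<1-\kappa_i$, the zero displacement theorem extends to K-mappings of Lipschitzian demicontractions in finite dimension. In infinite dimension it fails for every $L>1$. For bounded fixed point sets with empty intersection, the failure has exact order $\sqrt{L-1}$ as $L\downarrow1$. For quasi-nonexpansive generators, the leading term depends on the sets only through the least-squares value $M_0$. In particular, it does not depend on the order of the factors.

Two quantities remain undetermined: the value of $c_*$, and the exact leading coefficient in Corollary 11 when some $\kappa_i>0$.
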